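# The Cost of Coalescing: Data Complexity of Small Proofs for Temporal Queries over Lightweight Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

A query answer that holds over a period of time can be explained by a proof that merges, or *coalesces*, the intervals recorded in the data. Alrabbaa, Borgwardt, Koopmann and Kovtunova proposed two proof systems for such answers. They stated that over DL-Lite$_R$, the existence of a proof below a given size or tree size is decidable in $\mathsf{AC}^0$ in data complexity, as it is without time. We show that this fails when the answer interval belongs to the input or is the whole timeline.

For tree size, the problem is LogCFL-complete in both systems. Hardness needs only one individual, an atomic query, and inclusions between concept names. For size, the problem is NP-hard in both systems even without an ontology, and NP-complete in the Skolemized one. For size in that system and Boolean conjunctive queries without an ontology, we prove a dichotomy: the problem is NP-complete if two atoms in the core of the query share a variable, and in NL otherwise.

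## 1 Introduction

Proofs are an established way of explaining query answers over description logic (DL) ontologies [7]. An entailment usually has many proofs, and the complexity of finding a small one has been studied both for standard DL reasoning [1, 2] and for conjunctive queries (CQs) [3, 4]. For DL-Lite$_R$ [8], Alrabbaa, Borgwardt, Koopmann and Kovtunova showed that the existence of a proof below a given size or tree size is decidable in $\mathsf{AC}^0$ in data complexity [3, Theorem 7]. They also introduced proofs for *metric temporal CQs* (MTCQs), whose answers come with time intervals, and stated the same bound for these [3, Theorem 13].

In this paper, we show that the $\mathsf{AC}^0$ bound does not extend to temporal queries, and we determine what replaces it. The obstacle is the inference that coalesces intervals, a standard operation in temporal databases [6]. Our complexity lower bounds use no temporal operator in the query. They assume that the size bound is part of the input, as in [3, Theorem 7], and that the answer interval is either part of the input or fixed to $\mathbb Z$.

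- For *tree size*, the problem is LogCFL-complete for both derivers (proof systems) of [3]. We turn an arbitrary context-free language into a concept hierarchy for which the proofs within the bound describe the accepting runs of a pushdown automaton. The upper bound covers all DL-Lite$_R$ TBoxes and all MTCQs.
- For *size*, the problem is NP-hard for both derivers, already for the empty TBox and the query $\exists x.\,A(x)\wedge B(x)$. For the Skolemized deriver it is NP-complete, and we classify every Boolean CQ over the empty TBox as NP-complete or in NL.

We also show that tree proofs can be exponentially large in the query. This contradicts a lemma used in the proof of [3, Theorem 13].

The closest later work [4] extends [3] to more expressive Horn DLs and treats atemporal queries. In verification, proof trees have been used to explain temporal formulas on lasso words [5] and on event streams [15, 16]. Those proofs justify a verdict at one time point, whereas ours cover an interval and use an ontology. Our NP-hardness proof adapts the set cover reduction known from smallest witnesses for CQs [13], with time in the role of an output variable. The LogCFL-hardness proof uses the familiar observation that a tour around a tree crosses each edge twice. Full proofs are in the appendix.

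## 2 Preliminaries

**Proofs.** We use the framework of [1, 3]. A *proof* is a finite acyclic hypergraph whose vertices are labeled by sentences and whose hyperedges are inferences, each leading from a list of premises to a conclusion. Every vertex is the conclusion of at most one inference. Vertices that are the conclusion of none are *leaves*, and are labeled by TBox axioms or ABox facts. There is exactly one sink, labeled by the goal.

The *size* $\mathfrak m_s$ is the number of vertices. The *tree size* $\mathfrak m_t$ is the number of vertices after unraveling the proof into a tree. Applying an axiom thus adds two vertices to a tree proof: the axiom and the conclusion.

**DLs and conjunctive queries.** As in [3], a DL-Lite$_R$ TBox is viewed as a set of existential rules, so we consider its positive inclusions. Each rule has one body atom and one head atom. Skolemization gives each existential rule its own function symbol, turning for example $A\sqsubseteq\exists R$ into $A(x)\to R(x,f(x))$. A TBox is *acyclic* if the graph with an edge from the body predicate to the head predicate of each rule has no cycle.

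CQs have unary and binary atoms and may mention individuals, which homomorphisms must preserve. The *core* of a Boolean CQ $q$ is a smallest subset $q_0$ of its atoms into which $q$ maps homomorphically [9]. This homomorphism can be chosen to be the identity on $q_0$, and every endomorphism of $q_0$ is an automorphism.

**Temporal queries.** Intervals are nonempty, possibly unbounded intervals of $\mathbb Z$, with endpoints in binary. A *temporal ABox* is a finite set of facts $\alpha@\kappa$, stating that the assertion $\alpha$ holds throughout $\kappa$. TBox axioms hold at all times.

MTCQs are built from CQs and $\top$ using $\wedge,\vee,\boxplus_I,\boxminus_I,\mathcal U_I,\mathcal S_I$, where $I=[r_1,r_2]$ is finite and non-negative. The formula $\boxplus_I\chi$ holds at $t$ if $\chi$ holds throughout $t+I$. The formula $\chi\,\mathcal U_I\,\chi'$ holds at $t$ if, for some $j\in I$, $\chi'$ holds at $t+j$ and $\chi$ holds at $t,\dots,t+j-1$. The operators $\boxminus$ and $\mathcal S$ are their past counterparts. Following [3], we assume $r_1\ge1$ for $\mathcal U$ and $\mathcal S$. A pair $(\vec a,\iota)$ is a *certain answer* to $\phi(\vec x)$ if $\phi(\vec a)$ holds throughout $\iota$ in every model.

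**Complexity.** LogCFL is the class of problems that are logspace-reducible to a context-free language. It lies between NL and P. Some context-free language without the empty word is LogCFL-complete [12]. A problem is in LogCFL iff it is decided by an alternating logspace machine with accepting computation trees of polynomial size [17].

## 3 Derivation Structures for Temporal Answers

### 3.1 The Two Derivers

The CQ deriver of [3] treats Boolean CQs as sets of atoms, up to renaming of variables. It has four schemas.

- **(MP)** takes a CQ and a rule whose body matches into it. It replaces any subset of the matched atoms by any subset of the instantiated head, using fresh variables for the existential ones.
- **(C)** conjoins two CQs after renaming their variables apart.
- **(T)** has no premises and yields a tautological rule $\psi(\vec x,\vec y)\to\exists\vec x.\,\psi(\vec x,\vec y)$.
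- **(E)** derives $\exists\vec x,\vec y.\,\psi(\vec x,\vec y)$ from $\exists\vec x.\,\psi(\vec x,\vec a)$.

The Skolemized deriver has three schemas.

- **(MP$_s$)** applies a Skolemized rule to ground atoms and yields a ground atom.
- **(C$_s$)** conjoins a list of ground atoms, in which a vertex may be repeated.
- **(E$_s$)** derives a CQ from a ground instance of it, listed atom by atom.

The temporal derivers $\mathfrak D_{\mathsf{tcq}}$ and $\mathfrak D_{\mathsf{tsk}}$ use these schemas with a common interval attached to all CQs in the inference. Both also have the following schemas, which apply whenever the resulting set of time points is an interval:

$$
\frac{\chi@\kappa_1\quad\cdots\quad\chi@\kappa_j}{\chi@(\kappa_1\cup\dots\cup\kappa_j)}\ \textbf{(COAL)}
\qquad
\frac{\chi@\kappa}{\chi@\kappa'}\ \textbf{(SEP)},\ \kappa'\subseteq\kappa
\qquad
\frac{\chi@\kappa\quad\chi'@\kappa}{(\chi\wedge\chi')@\kappa}
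\qquad
\frac{\chi_i@\kappa}{(\chi_1\vee\chi_2)@\kappa}
$$

$$
\frac{\chi@[t_1,t_2]}{\boxplus_{[r_1,r_2]}\chi@[t_1-r_1,\,t_2-r_2]}
\qquad
\frac{\chi@\kappa\qquad\chi'@\kappa'}{(\chi\,\mathcal U_I\,\chi')@\big(\big(((\kappa+1)\cap\kappa')-I\big)\cap\kappa\big)}
$$

The past operators have symmetric schemas.

We fix three details that [3] leaves implicit. The formula $\top@\kappa$ needs no premises. The connectives of MTCQs are kept apart from the conjunction inside CQs. Finally, (COAL) and (SEP) apply to all query formulas, as in the proof of [3, Theorem 13]. Steps whose conclusion merely repeats a premise are always omitted.

### 3.2 The Size of Tree Proofs

The lemma inside the proof of [3, Theorem 13] bounds tree size polynomially in the sizes of the TBox and the query and in the lengths of the query and answer intervals. There is no such bound, because overlapping time windows can force a tree proof to repeat itself.

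**Proposition 1.** *For every $k\ge 1$, there are an MTCQ $\phi_k$ with $O(k)$ symbols and a temporal ABox with $O(k)$ facts, all numbers being $O(k)$, such that $\phi_k@[0,3]$ is entailed over the empty TBox, but every proof of it in either deriver has tree size at least $2^k$.*

For a fixed TBox and query, proofs remain small, and their labels have short descriptions. We call $0$ and the finite endpoints occurring in the ABox or the answer interval *anchors*.

**Lemma 2.** *For every DL-Lite$_R$ TBox $\mathcal T$ and MTCQ $\phi$, there is a constant $C$ such that the following holds for both derivers and every certain answer over $\mathcal T\cup\mathcal A$.*

*(a) The answer has a proof of tree size at most $(|\mathcal A|+2)^C$.*

*(b) In some proof of minimal tree size, every formula has at most $C$ symbols.*

*(c) In any proof with $s$ vertices, the finite endpoints can be moved, preserving their order and the correctness of the proof, so that each is within distance $Cs$ of an anchor.*

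## 4 The Complexity of Finding Small Temporal Proofs

Fix a TBox $\mathcal T$, an MTCQ $\phi$, a measure $\mathfrak m$, and $\mathsf x\in\{\mathsf{tcq},\mathsf{tsk}\}$. The input of the problem $\mathsf{OP}_{\mathsf x}(\mathcal T,\phi,\mathfrak m)$ consists of a temporal ABox $\mathcal A$, a pair $(\vec a,\iota)$ promised to be a certain answer, and a number $n$. The question is whether $\phi(\vec a)@\iota$ has a proof $\mathcal P$ in $\mathfrak D_{\mathsf x}$ with $\mathfrak m(\mathcal P)\le n$.

We say that $\mathsf{OP}_{\mathsf x}(\text{DL-Lite}_R,\mathfrak m)$ is hard for a class *in data complexity* if one of these problems is hard for it. It is complete if, in addition, all of them belong to the class.

The argument for $\mathsf{AC}^0$ in [3] precomputes optimal proofs for the finitely many disjuncts of a rewriting. An answer over an interval, however, can rest on arbitrarily many facts.

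**Example 1.** Let $b_1,\dots,b_m$ be bits, with $m\ge2$. For each $i$, take the facts
$$A(a)@[2i,2i],\qquad A(a)@[2i+1,2i+1],\qquad X_i(a)@[2i,2i+1],$$
where $X_i=A$ if $b_i=1$ and $X_i=B$ otherwise. Over the empty TBox, a proof of $A(a)@[2,2m+1]$ needs at least $2m-\sum_i b_i$ leaves and one further vertex. A single (COAL) step achieves this. Since majority is not in $\mathsf{AC}^0$ [10], neither is our problem, for either deriver and either measure.

The example only requires counting. The next two subsections show that the problem is considerably harder.

### 4.1 Tree Size

In a tree proof, it pays to coalesce facts before applying an axiom to them. With cyclic inclusions, the best way of doing so can require unbounded nesting, and this nesting can simulate a stack.

**Theorem 3.** *For every context-free language $K\subseteq\Sigma^+$, there are a TBox $\mathcal T_K$ of inclusions between concept names and a concept name $Z$ such that $K$ is logspace-reducible to $\mathsf{OP}_{\mathsf x}(\mathcal T_K,Z(x),\mathfrak m_t)$ for both derivers. The reduction uses one individual and only polynomially large numbers.*

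The endpoints of the facts encode the states and transitions of a pushdown automaton. Using a fact costs an amount proportional to its length, so a small proof has to tile the answer interval without overlaps. Such a tiling is a path through the finite control. The cost of merging the tiles then reaches its lower bound exactly if the pushes and pops on this path match.

By Lemma 2, an alternating machine can guess an optimal tree proof one label at a time. This gives a matching upper bound.

**Theorem 4.** *For both derivers, $\mathsf{OP}_{\mathsf x}(\text{DL-Lite}_R,\mathfrak m_t)$ is LogCFL-complete in data complexity. For every acyclic DL-Lite$_R$ TBox $\mathcal T$ and MTCQ $\phi$, $\mathsf{OP}_{\mathsf{tsk}}(\mathcal T,\phi,\mathfrak m_t)$ is in NL.*

Theorem 3 therefore needs cyclic TBoxes, unless NL equals LogCFL.

### 4.2 Size

Under $\mathfrak m_s$, a fact with a long interval is counted once, however many time points it helps to explain. Choosing such facts is a covering problem.

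**Theorem 5.** *For both derivers, $\mathsf{OP}_{\mathsf x}(\emptyset,\ \exists x.\,A(x)\wedge B(x),\ \mathfrak m_s)$ is NP-hard. Moreover, $\mathsf{OP}_{\mathsf{tsk}}(\text{DL-Lite}_R,\mathfrak m_s)$ is NP-complete in data complexity.*

For CQs without a TBox, a shared variable is the only source of NP-hardness in the Skolemized deriver. If there is none, long facts can be exchanged for each other, and some optimal proof has boundedly many vertices at each time point.

**Theorem 6.** *Let $q$ be a Boolean CQ. If two distinct atoms in the core of $q$ share a variable, then $\mathsf{OP}_{\mathsf{tsk}}(\emptyset,q,\mathfrak m_s)$ is NP-complete. Otherwise, it is in NL.*

All lower bounds in this section also hold for the *fixed* answer interval $\mathbb Z$. In each reduction, the query is a CQ and all facts lie within a finite answer interval $\iota$. Map each integer to the nearest point of $\iota$, and replace the interval of each fact by its preimage. Images and preimages under this map preserve intervals, unions and inclusions. They therefore translate proofs in both directions without changing their shape.

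## 5 Conclusion

Over DL-Lite$_R$, passing from atemporal answers to interval answers raises the data complexity of finding small proofs. For tree size it becomes LogCFL-complete, and for size it becomes NP-hard.

We leave open whether the size problem for $\mathfrak D_{\mathsf{tcq}}$ is in NP, since shared vertices may carry large CQs. We also do not refute the NP upper bound on combined complexity in [3, Theorem 13], although Proposition 1 shows that it needs a different argument. Finally, it would be useful to extend Theorem 6 to TBoxes and temporal operators.

## A Proof Details

We say that a vertex *contains* a time point $t$ if its interval does. If a vertex containing $t$ is derived from premises by any schema other than those for temporal operators, then one of these premises also contains $t$. *Following $t$* means moving repeatedly to such a premise.

### A.1 Derivation Structures

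**Proof of Proposition 1.** Let
$$\phi_0=A(a),\qquad \phi_{j+1}=\big((\boxplus_{[0,3]}\phi_j)\wedge B_0(a)\big)\vee B_1(a).$$
The ABox consists of $A(a)@[0,3k+3]$ and of $B_{t\bmod 2}(a)@[t,t]$ for $0\le t\le 3k+3$. By induction, $\phi_j$ is entailed on $[0,3(k-j)+3]$.

We show that a tree proof of $\phi_j@\kappa$ has at least $2^j$ vertices if $\kappa$ contains two even numbers. This is trivial for $j=0$.

For $\phi_{j+1}$, follow an even $t\in\kappa$ from the sink. Since $B_1(a)$ is not entailed at $t$, we reach a $\wedge$-step for the first disjunct. Its interval is $[t,t]$, because $B_0(a)$ is not entailed at odd points. Following $t$ from its first premise, we reach a $\boxplus$-step with a premise $\phi_j@\kappa'$, where $[t,t+3]\subseteq\kappa'$. By induction, this premise needs $2^j$ vertices.

The $\wedge$-steps for two different even points are distinct. Neither lies in the subproof of the other, since the subproofs of their premises contain only smaller MTCQs. Their subproofs are thus disjoint. ∎

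**Proof of Lemma 2(a).** Consider the model that consists, at each time point, of the least Herbrand model of the Skolemized TBox and the assertions valid at that point. For a subformula $\chi$ of $\phi(\vec a)$, let $S_\chi$ be the set of points where it holds in this model.

We show by induction that $S_\chi$ is a union of polynomially many intervals $\kappa$ for which $\chi@\kappa$ has a proof of polynomial tree size. By (COAL), the same then holds for the maximal intervals of $S_\chi$.

Let $\chi$ be a CQ. The timeline splits into at most $2|\mathcal A|+1$ intervals on which the valid assertions do not change. On each of them where $\chi$ holds, it has an atemporal proof of constant tree size [3, Lemmas 5 and 8], to which we attach the interval. The case $\top$ is immediate.

For any other $\chi$, apply the schema of its main connective to all maximal intervals, or pairs of maximal intervals, of its arguments. For $\wedge$, first restrict both to their intersection by (SEP). The conclusions cover $S_\chi$, because the truth of $\chi$ at a point is witnessed by at most one interval for each argument.

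Finally, $\iota\subseteq S_{\phi(\vec a)}$, so one (SEP) step completes the proof. ∎

**Proof of Lemma 2(b) for $\mathfrak D_{\mathsf{tcq}}$.** No schema takes a compound MTCQ apart, so all compound MTCQs in a proof are subformulas of $\phi(\vec a)$. It remains to treat the subproofs for the CQs of $\phi(\vec a)$, for which the following claim suffices.

*Claim.* Suppose that a CQ $p$ has a tree proof on $\kappa$, and that $p'\subseteq p$ is nonempty and has at most $k$ atoms. Then $p'@\kappa$ has a tree proof that is no larger, and in which all CQs and all bodies of tautologies have at most $k$ atoms.

We use induction on the proof, with leaves as the trivial base case. Depending on the last step, we apply the induction hypothesis to the following subsets of its premises.

- For (COAL) and (SEP), take $p'$ in each premise.
- For (C), split $p'$ between the premises. If one part is empty, omit that premise and the step.
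- For (E), the premise is $p\sigma$, where $\sigma$ maps some variables to individuals. Take $p'\sigma$.
- For (MP) with a TBox axiom, omit the step if $p'$ is contained in the premise. Otherwise, replace the new head atom in $p'$ by the matched body atom.
- For (MP) with a tautology, there is a homomorphism $h$ from $p$ to the premise. Take $h(p')$. From it, $p'$ follows by the tautology whose body is $p'$ and whose head quantifies all variables of $p'$.

Each subset has at most $k$ atoms, and no case adds vertices. ∎

We record a special case for later use. If $p'$ is an assertion $A(a)$ and the TBox consists of inclusions between concept names, then all subsets chosen above are single assertions, and the steps for (E) and for tautologies become trivial. Only (COAL), (SEP) and applications of axioms remain, so the minimal tree size is the same for both derivers.

**Proof of Lemma 2(b) for $\mathfrak D_{\mathsf{tsk}}$.** Apart from axioms and subformulas of $\phi(\vec a)$, a proof contains only atoms and ground instances of the CQs of $\phi(\vec a)$. We have to bound the depth of their Skolem terms.

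A derivable atom with Skolem terms has the form $A(t)$, $R(t,g(t))$ or $R(g(t),t)$. Moreover, (MP$_s$) never decreases the least depth of an argument. A proof of an atom of depth $d$ therefore contains only terms of depth at most $d+1$, and it suffices to bound the depth in the premises of (E$_s$).

Let $\alpha$ be a derivable atom with innermost Skolem term $f(b)$. Its *origin* $o(\alpha)$ is the head of the rule introducing $f$, instantiated with the individual $b$. Every branch from an ABox leaf to $\alpha$ passes through $o(\alpha)$, namely where $f(b)$ first appears. Let $\delta(\alpha)$ be the least number of (MP$_s$) steps leading from $o(\alpha)$ to $\alpha$. For atoms without Skolem terms, put $o(\alpha)=\alpha$ and $\delta(\alpha)=0$.

Suppose that $o(\alpha')=o(\alpha)$ and $\delta(\alpha')\le\delta(\alpha)$. Then a tree proof of $\alpha@\kappa$ can be turned into one of $\alpha'@\kappa$ that is no larger:

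1. Keep the maximal subproofs whose conclusion has the formula $o(\alpha)$.
2. In the remainder, remove all (MP$_s$) steps, of which there are at least $\delta(\alpha)$, and replace every atom by $o(\alpha)$. The (COAL) and (SEP) steps stay correct, so this proves $o(\alpha)@\kappa$.
3. Append $\delta(\alpha')$ steps to obtain $\alpha'@\kappa$.

Now fix a CQ of $\phi(\vec a)$, and consider its ground instances $\alpha_1\wedge\dots\wedge\alpha_k$ with a given tuple of origins. By Dickson's lemma, their vectors $(\delta(\alpha_1),\dots,\delta(\alpha_k))$ have finitely many minimal elements. Choose one instance for each. The values of $\delta$ do not depend on the ABox, and up to renaming individuals there are finitely many combinations of $\vec a$ and a tuple of origins. Hence the chosen instances can be taken to have constant depth.

For each (E$_s$) step of a tree proof, replace its premise by a chosen instance with the same origins and a componentwise no larger vector. Do the same in the (COAL), (SEP) and (C$_s$) steps deriving that premise, and convert the proofs of the atoms as above. ∎

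**Proof of Lemma 2(c).** Let $r$ be the largest number in $\phi$, or $0$ if there is none, and put $D=2r+2$. Once we know which endpoints are infinite, the interval conditions of each schema are Boolean combinations of comparisons $t-t'\le j$ between finite endpoints, with $|j|\le D$.

Sort the anchors and the finite endpoints of the proof. Split them into clusters wherever consecutive values differ by more than $D$. Clusters containing an anchor stay in place. Process the other clusters outwards from the first anchored one, translating each towards it until the gap to the neighboring cluster is $D+1$.

This preserves all the comparisons. Every endpoint is now connected to an anchor by at most $2s$ gaps, each of length at most $D+1$. ∎

### A.2 Tree Size

**Proof of Theorem 3.**

*The automaton.* We use pushdown automata of the following form. The states are $0,\dots,M-1$, with $M\ge 2$. Each state $c$ has a stack symbol $\mathrm{top}(c)$, which is on top of the stack whenever the automaton is in $c$. Each stack symbol has a *level* in $\mathbb Z_3$, and all three levels occur.

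A transition $(c,\sigma,c')$ reads one letter $\sigma$ and is of one of two kinds.

- In a *push*, the level of $\mathrm{top}(c')$ is that of $\mathrm{top}(c)$ plus one, and $\mathrm{top}(c')$ is added to the stack.
- In a *pop*, the level of $\mathrm{top}(c')$ is that of $\mathrm{top}(c)$ minus one, and the topmost symbol is removed. It applies only if the symbol underneath is $\mathrm{top}(c')$.

We have $\mathrm{top}(0)=\mathrm{top}(M-1)=\bot$, a symbol of level $0$. An accepting run leads from state $0$ with stack $\bot$ to state $M-1$ with stack $\bot$.

Some automaton of this form accepts exactly the words of $K$ with every letter repeated six times. To see this, take a grammar with rules $X\to\sigma Y_1\cdots Y_j$, where $j\le2$ [11]. Simulate leftmost derivations, storing each pending nonterminal twice. A rule then takes two pops and $2j$ pushes. The first rule takes no pops, since we keep the start symbol in the state. Pad each rule to six operations by pushing and popping a dummy symbol. Finally, annotate stack symbols with their height modulo 3, and states with the topmost symbol.

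For later use, we include two extra states $g,g'$ with symbols of level 1, and transitions $(g,\sigma,M-1)$ and $(0,\sigma,g')$ for all letters $\sigma$. No transition enters $g$ or leaves $g'$, so the language is unchanged. Identify the transitions with the numbers $M,\dots,N-1$, such that $(g,\sigma,M-1)$ precedes $(0,\sigma,g')$.

*The reduction.* Let $u_1\cdots u_m$ be the input word with each letter repeated six times. For each *move* $i\in\{1,\dots,m\}$ and each transition $\tau=(c,u_i,c')$, the ABox contains two facts:

| Kind | Assertion | Interval | Symbol |
|---|---|---|---|
| departure | $P_\tau(a)$ | $[(i-1)N+c,\ (i-1)N+\tau-1]$ | $\mathrm{top}(c)$ |
| arrival | $Q_\tau(a)$ | $[(i-1)N+\tau,\ iN+c'-1]$ | $\mathrm{top}(c')$ |

The *length* $\ell$ of a fact is its number of time points. Length and symbol depend only on the concept name, and $1\le\ell\le N-1$. Distinct facts with the same concept name are therefore separated by at least one time point.

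The TBox has a concept name $Z_\gamma$ for every stack symbol $\gamma$, and the following axioms:

- the *stack axioms* $Z_{\gamma'}\sqsubseteq Z_\gamma$, whenever the level of $\gamma'$ is that of $\gamma$ plus one;
- for each name $P_\tau$ or $Q_\tau$, with length $\ell$ and symbol $\gamma$, a *chain* of $3\ell$ inclusions leading from it to $Z_\gamma$ through fresh names.

Put $L=mN+M-1$ and $\iota=[0,L-1]$. The goal is $Z_\bot(a)@\iota$, and the bound is
$$n=2m+6L+\tfrac32m+1.$$
This instance is computable in logspace. All facts lie within $\iota$, and those of the extra transitions already cover $\iota$. Every $Z_\gamma$ is subsumed by $Z_\bot$, so the goal is entailed, as required.

The point $(i-1)N+M-1$ lies in every departure fact of move $i$ and in no other fact. Likewise, $iN-1$ lies in every arrival fact of move $i$ and in no other fact. We call these $2m$ points *markers*.

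*From a run to a proof.* The $2m$ facts of an accepting run partition $\iota$. Taking each along its chain uses $2m+6L$ vertices in total.

The run creates $m/2$ stack cells in addition to the bottom cell. The *lifetime* of a created cell extends from the arrival fact of its push to the departure fact of its pop, both included. The lifetime of the bottom cell is $\iota$.

The lifetime of a cell with symbol $\gamma$ is partitioned into facts with symbol $\gamma$ and the lifetimes of the cells pushed directly onto it. We can thus derive $Z_\gamma(a)$ on it with one stack axiom for each of these cells and one (COAL) step. Altogether this adds $3\cdot m/2+1$ vertices, giving tree size $n$.

*From a proof to a run.* Consider a tree proof with at most $n$ vertices. By the special case recorded in A.1, we may assume that it uses only (COAL), (SEP) and applications of axioms to assertions. We proceed in four steps.

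**Step 1: counting vertices.** A *piece* is a subproof whose last step applies the last axiom of a chain. Pieces are pairwise disjoint and together contain all ABox leaves.

All ABox leaves of a piece have the same concept name. Since facts with that name are separated by gaps, the interval of the piece's conclusion lies within a single such fact, which we call the fact of the piece. If this fact has length $\ell$, the piece has at least $1+6\ell$ vertices.

For $t\in\iota$, let $\mu(t)$ be the number of pieces whose fact contains $t$. Following $t$ from the sink shows that $\mu(t)\ge1$. Put $E=\sum_{t\in\iota}(\mu(t)-1)$. The markers require at least $2m$ pieces, so the pieces have at least $2m+6(L+E)$ vertices.

The vertices with assertions $Z_\gamma(a)$ form a tree. Cut it at all applications of stack axioms, and call the components *regions*. Each region has one symbol $\gamma$, and each piece *belongs* to the region of its conclusion. The regions form a rooted tree. Its root has symbol $\bot$, and the level increases by one from parent to child.

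A region without a (COAL) step is a path of (SEP) steps. It therefore has either one piece and no child, or one child and no piece.

Give the edge from a region to its parent weight 3 if that region has a (COAL) step, and weight 2 otherwise. The weight counts the stack axiom, the conclusion of its application, and possibly one conclusion of (COAL). Let $W$ be the total weight. Let $\varepsilon=1$ if the root has a (COAL) step, and $\varepsilon=0$ otherwise. All vertices counted by $W+\varepsilon$ are distinct and lie outside the pieces. Hence
$$W+\varepsilon+6E\le\tfrac32m+1.\tag{1}$$

**Step 2: each edge is crossed at most twice.** Call $t\in\iota$ *simple* if $\mu(t)=1$, and let $\rho(t)$ be the region of its unique piece. We also call $-1$ and $L$ simple, and let $\rho(-1)=\rho(L)$ be the root. If $t-1$ and $t$ are both simple, let $d(t)$ be the weight of the path between $\rho(t-1)$ and $\rho(t)$. Otherwise let $d(t)=0$.

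Let $e$ be an edge, and let $\kappa_e\subseteq\iota$ be the interval of the corresponding inference. For simple $t$, the region $\rho(t)$ lies in the subtree hanging from $e$ iff $t\in\kappa_e$. Indeed, both statements are false for $-1$ and $L$. For $t\in\iota$, following $t$ from any vertex of a region that contains $t$ leads to the unique piece for $t$. Starting at $e$ gives one implication, and starting at the sink gives the other.

Thus $e$ contributes to $d(t)$ only if exactly one of $t-1,t$ lies in $\kappa_e$. As $\kappa_e$ is an interval, this happens for at most two values of $t$, and so
$$\sum_{t=0}^{L}d(t)\le2W.\tag{2}$$

**Step 3: each undisturbed move costs at least 3.** The *window* of move $i$ is $[(i-1)N-1,\ iN+M-1]$. Call the move *clean* if all points of its window are simple. Each point lies in at most two windows, so at least $m-2E$ moves are clean.

Let move $i$ be clean. By the markers, there is exactly one piece for each of the following: the arrival of move $i-1$, the departure of move $i$, the arrival of move $i$, and the departure of move $i+1$. The first is absent for $i=1$, and the last for $i=m$. No other piece has a fact that meets the window, so these facts follow each other without gaps or overlaps.

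By the choice of endpoints, the two facts of move $i$ belong to one transition $\tau_i=(c,u_i,c')$. The preceding arrival enters $c$, and the following departure leaves $c'$. For $i=1$ we get $c=0$, and for $i=m$ we get $c'=M-1$.

Put
$$s_i=(i-1)N+c,\qquad t_i=(i-1)N+\tau_i,\qquad s_i'=iN+c'.$$
The regions $\rho(s_i-1)$ and $\rho(s_i)$ have the same symbol, so they are equal or non-adjacent. Hence $d(s_i)$ is $0$ or at least $4$, and the same holds for $d(s'_i)$. The regions $\rho(t_i-1)$ and $\rho(t_i)$ have different levels, so $d(t_i)\ge2$.

Suppose that $d(t_i)=2$. Then one of the two pieces of move $i$ belongs to a non-root region without (COAL). It is the only piece of that region, so $d(s_i)$ or $d(s_i')$ is nonzero, and hence at least 4. In all cases, we obtain
$$d(t_i)+\tfrac12\big(d(s_i)+d(s'_i)\big)\ge3,\tag{3}$$
with equality only if $d(t_i)=3$ and $d(s_i)=d(s_i')=0$.

**Step 4: equality yields a run.** Sum (3) over the clean moves. Every $d(t)$ receives a total coefficient of at most 1, so (2) gives $2W\ge3(m-2E)$. Together with (1), this implies $3E\le1$. Thus $E=0$, and all moves are clean.

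If $\varepsilon=0$, then the root has no piece, since there are at least two pieces. In that case $d(0),d(L)\ge4$. These two terms have coefficient only $\frac12$ in the sum, so $2W\ge3m+4$, contradicting (1). Therefore $\varepsilon=1$ and $W=\frac32m$, and (3) is an equality for every move.

Let $\rho_0$ be the root, and let $\rho_i$ be the region of the arrival piece of move $i$. Equality in (3) has three consequences:

- the departure piece of move $i$ belongs to $\rho_{i-1}$;
- $\rho_{i-1}$ and $\rho_i$ are adjacent, since two edges weigh at least 4;
- $\rho_m$ is the root.

Since $1\neq-1$ in $\mathbb Z_3$, the region $\rho_i$ is a child of $\rho_{i-1}$ if $\tau_i$ is a push, and its parent if $\tau_i$ is a pop. Take the symbols on the path from the root to $\rho_i$ as the stack after move $i$. With these stacks, $\tau_1,\dots,\tau_m$ is an accepting run on $u_1\cdots u_m$. ∎

**Proof of Theorem 4.** Hardness follows from Theorem 3, applied to a LogCFL-complete context-free language.

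For membership, Lemma 2(a) lets us assume that $n$ is polynomially bounded. By parts (b) and (c), it suffices to consider labels described by logarithmically many bits. Individuals are stored as pointers into the input, and endpoints as a pointer to an anchor together with an offset. Such endpoints can be compared in logspace.

An alternating machine receives a label and a positive budget, initially the goal and $n$. It accepts if the label is an axiom or a fact. Otherwise it guesses an inference with this conclusion, deducts one from the budget, and distributes the rest among the premises. Each premise is checked in a separate universal branch.

For (COAL), the premises are guessed one at a time, in order of their left endpoints. The machine checks that each lies within the conclusion's interval, and remembers only the initial segment covered so far and the remaining budget. An accepting computation tree has at most $n$ calls, each taking polynomial time. The problem is thus in LogCFL [17].

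Now consider $\mathfrak D_{\mathsf{tsk}}$ with an acyclic TBox. Take a maximal connected group of at least two (COAL) and (SEP) steps, with final interval $\kappa$. Replace it by one (COAL) step over those of its inputs that meet $\kappa$, followed by one (SEP) step. This does not increase the tree size. Every branch has boundedly many other steps, so the resulting proof has constant depth. The procedure above can then be run depth-first in nondeterministic logspace. ∎

### A.3 Size

We first prove a lower bound needed for both remaining theorems.

**Lemma 7.** *If two distinct atoms in the core of a Boolean CQ $q$ share a variable, then $\mathsf{OP}_{\mathsf{tsk}}(\emptyset,q,\mathfrak m_s)$ is NP-hard.*

*Proof.* Let the core $q_0$ have $k$ atoms, and let the distinct atoms $\alpha,\beta\in q_0$ share the variable $x$.

We reduce from set cover [14]. Given a family $\mathcal F$ of sets with union $\{1,\dots,m\}$, where $m\ge2$, the question is whether at most $h$ of them have the same union. We may assume that no set contains two consecutive numbers. To ensure this, insert a new element between any two consecutive old ones, add its singleton to $\mathcal F$, and increase $h$ accordingly.

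For $S\in\mathcal F$ and $\eta\in q_0$, obtain $\eta_S$ by replacing each variable $y$ with a fresh individual $y_S$. For every $S$, the ABox contains
$$\alpha_S@[1,m]\qquad\text{and}\qquad\eta_S@[i,i]\quad\text{for }\eta\in q_0\setminus\{\alpha\},\ i\in S.$$
The goal $q@[1,m]$ is entailed. We use the bound $(k+2)m+h+1$.

Given a cover, choose for each $i$ a set $S\ni i$ from it. Derive $q@[i,i]$ using one (SEP) step on $\alpha_S$, the other $k-1$ facts, one (C$_s$) step and one (E$_s$) step. The shared leaves $\alpha_S@[1,m]$ and a final (COAL) step add at most $h+1$ vertices.

Conversely, consider a ground instance of $q$ that is entailed at $i$. Composing it with the map $y_S\mapsto y$ and restricting to $q_0$ gives an endomorphism of $q_0$, which is an automorphism. The image of $q_0$ in the instance thus consists of $k$ distinct atoms, among them some $\alpha_S$ and $\beta_{S'}$. Only one variable is mapped to $x$ by the automorphism, so $S=S'$. Since $\beta_S$ is entailed exactly at the points of $S$, we have $i\in S$, and the instance is entailed neither at $i-1$ nor at $i+1$.

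In any proof, following $i$ from the sink leads to an (E$_s$) step and then to a (C$_s$) step. Their conclusions and the premises of the latter give at least $k+2$ vertices with interval $[i,i]$. The proof also contains the leaf $\alpha_S@[1,m]$ for some $S\ni i$. Counting the sink as well, a proof within the bound has at most $h$ such leaves, and their sets form a cover. ∎

**Proof of Theorem 5.** For membership in NP, Lemma 2(a) lets us assume that $n$ is polynomially bounded. In a proof of size at most $n$ in $\mathfrak D_{\mathsf{tsk}}$, formulas have boundedly many atoms and Skolem depth at most $n$. By Lemma 2(c), endpoints need only polynomially many bits. Such a proof can be guessed and checked in polynomial time.

Hardness for $\mathfrak D_{\mathsf{tsk}}$ is a case of Lemma 7. For $\mathfrak D_{\mathsf{tcq}}$, we use the same reduction with $\alpha=A(x)$ and $\beta=B(x)$. The proof constructed from a cover is also a proof in $\mathfrak D_{\mathsf{tcq}}$. For the converse, it suffices to find, for each $i$, four vertices with interval $[i,i]$ and a leaf $A(x_S)@[1,m]$ with $i\in S$.

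Call a CQ *good* if it contains $A(t)$ and $B(t)$ for some term $t$. Follow $i$ from the sink through good CQs for as long as possible. Leaves are not good. Since the TBox is empty, the conclusion of (MP), (E), (SEP) or (COAL) maps homomorphically into each of its CQ premises. The walk therefore ends at a conclusion $v$ of (C) whose premises are not good.

As (C) renames variables apart, one premise contains $A(x_S)$ and the other $B(x_S)$, for some $S$. By soundness, $i\in S$, the leaf $A(x_S)@[1,m]$ occurs in the proof, and $v$ and its two distinct premises have interval $[i,i]$.

The last vertex on the walk with an interval other than $[i,i]$ is a conclusion of (COAL). Its successor on the walk has the same CQ and interval $[i,i]$. This CQ is entailed at two consecutive points, so it does not contain $B(x_S)$. The successor is thus different from $v$. Being good, it also differs from the premises of $v$, and is the required fourth vertex. ∎

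**Proof of Theorem 6.** The first case follows from Lemma 7 and Theorem 5. Suppose now that the atoms $\beta_1,\dots,\beta_k$ of the core have pairwise disjoint variables.

No $\beta_j$ is an instance of another one, since the latter could then be removed from the core. For unary and binary atoms, this implies that any two of them have at most one common ground instance.

Let $r$ be a homomorphism from $q$ to its core that is the identity on the core. In any proof, we may replace each ground instance $\sigma(q)$ by $\sigma(r(q))$, since each (C$_s$) step then uses only premises it used before. We consider only proofs of this form. Their conjunctions correspond to independent choices of one ground instance for each $\beta_j$. Whenever we modify a proof, we discard vertices that no longer lead to the sink.

Formulas now form three layers: atoms, conjunctions, and $q$. If $q$ is ground, the last two layers coincide and Step 1 below is trivial. If $q$ has one atom, the first two coincide, and the argument for conjunctions applies to that layer.

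A *block* of a formula is a maximal interval in the union of the intervals of its vertices, together with the vertices lying in it. Steps of (COAL) and (SEP) stay within a block. A vertex is a *source* if it is not derived by one of these two schemas. It is a *target* if it is the sink or a premise of (C$_s$) or (E$_s$). The sources of a block cover it, so one extra (COAL) step derives its formula on the entire block.

**Step 1: in a proof of minimal size, each point $t$ lies in boundedly many blocks.** At most one block of $q$ contains $t$.

Among the conjunction blocks containing $t$, choose one that extends furthest to the left and one that extends furthest to the right. Derive $q$ on each of them by (COAL) and (E$_s$). Delete the other conjunction blocks containing $t$, their (E$_s$) steps, and all (COAL) and (SEP) steps for $q$. The remaining conclusions of (E$_s$) still cover $\iota$. Coalesce those that meet $\iota$, and apply (SEP). We have added at most six vertices and removed at least one per deleted block. By minimality, at most eight conjunction blocks contain $t$.

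A conjunction block *uses* an atom block $X$ if one of its (C$_s$) steps has a premise in $X$. In that case its interval lies within $X$, since it is covered by its (C$_s$) steps, which all have a premise with the atom of $X$.

Call an atom block containing $t$ *idle* if no conjunction block containing $t$ uses it and its atom is an instance of only one $\beta_j$. At most $8k+k^2$ atom blocks containing $t$ are not idle.

For each $\beta_j$ that has idle blocks, choose one that extends furthest to the left and one that extends furthest to the right. Derive their atoms on the entire blocks. This adds at most $2k$ vertices.

Let $X$ be any other idle block for $\beta_j$. Each conjunction block using $X$ lies on one side of $t$, and hence within the chosen block for that side. Replace the atom of $X$ in that conjunction by the chosen atom. Since $\beta_j$ shares no variable with the other atoms, the (E$_s$) steps remain correct. Relabel the targets of $X$ in the same way, and derive each by (SEP) from the new vertex for its side of $t$.

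All other vertices of $X$ can now be deleted. There is at least one, because $X$ contains $t$ and none of its targets does. By minimality, there are at most $4k$ idle blocks.

**Step 2: in some proof of minimal size, each point lies in boundedly many vertices.** Process the blocks of $q$ first, then those of conjunctions, and then those of atoms. In each block, choose an inclusion-minimal set of sources that covers it. No point lies in three of them.

If every vertex of the block is a target or a chosen source, leave it unchanged. Otherwise, replace the block by the chosen sources, one (COAL) step over them, and one (SEP) step for each remaining target. This does not increase the size or affect the blocks processed earlier.

Afterwards, each point lies in at most three non-target vertices per block. The proof is still minimal, so Step 1 applies to it. Every target other than the sink has the same interval as a conclusion in the next layer. Hence each point lies in at most $4$ vertices for $q$, at most $4+3\cdot8=28$ vertices for conjunctions, and at most $28k+3(k^2+12k)$ vertices for atoms.

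**Step 3: the algorithm.** By Lemma 2(a) and (c), the proof from Step 2 can be taken to have polynomial size and labels described by logarithmically many bits. Give its vertices ranks that increase along inferences.

The algorithm guesses the vertices, with their ranks, in order of their left endpoints. It stores only those that contain the current left endpoint, which are boundedly many. Each premise overlaps its conclusion, so the two are in memory together at some time.

For each stored vertex, the algorithm records which of its premises have been seen with smaller rank. For a conclusion of (COAL), it records instead the initial segment covered by such premises. A vertex must be an ABox fact or be fully justified by the time it leaves the memory or the run ends. The algorithm accepts if $q@\iota$ has appeared and at most $n$ vertices were guessed.

The ranks exclude cycles, so every accepting run yields a proof of size at most $n$. Conversely, if such a proof exists, Step 2 provides one that the algorithm can guess. Only logarithmic space is used. ∎
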